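# The Price of Calibration in Simulation-based Inference: When is Noisy ABC Rate-optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation-based inference replaces the likelihood by a finite number of runs of a simulator. Noisy approximate Bayesian computation (ABC) is unusual among such methods in being exactly calibrated for every simulator. It also converges slowly: with $N$ simulations and $p$ parameters, its excess quadratic loss is of order $N^{-2/(p+2)}$. We ask whether any method can do better, and how much calibration it must give up. We consider all samplers that use at most $N$ simulations, return conditionally independent draws, and have calibration error at most $\epsilon$ for every simulator. For a bounded parameter space, a model satisfying a local non-degeneracy condition, and $\epsilon$ below a constant, the smallest possible excess loss is shown to be of exact order
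$$\min\{N^{-2/(p+2)},\ (\epsilon^2N)^{-4/p}\}.$$
So noisy ABC, with the posterior mean as its summary, is rate-optimal until the permitted calibration error reaches $N^{-(p+4)/(4p+8)}$. Beyond this point the optimal rate is attained by a sampler that is given an accurate surrogate model and uses its simulations to check it. The lower bound holds even for samplers designed for the true model, and uses only perturbations that are affine in the parameter.

## 1 Introduction

### 1.1 Background

When a model can be simulated but its likelihood cannot be evaluated, a posterior distribution has to be built from simulations. Two things are asked of the result. Its estimates should be accurate, and its statements of uncertainty should be calibrated, that is, borne out under repeated sampling from the prior and the model.

Fearnhead and Prangle (2012) based their account of ABC on these two requirements. They showed that, for small bandwidths, the posterior mean is the best summary statistic under quadratic loss. They also showed that adding noise to the observed summary gives an exactly calibrated method, noisy ABC (see also Wilkinson, 2013). With $p$ summaries and $N$ simulations they obtained an excess loss of order $N^{-2/(p+2)}$ for noisy ABC, against $N^{-4/(p+4)}$ for standard ABC, and interpreted the gap as a trade-off between calibration and accuracy. This is a comparison of two algorithms. It leaves open whether the trade-off belongs to the problem, or whether a better algorithm would remove it, perhaps by tolerating a very small calibration error.

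Later work has given rates for particular ABC estimators (Blum, 2010; Barber et al., 2015; Biau et al., 2015), and asymptotic calibration as the amount of data grows (Li and Fearnhead, 2018). There are now tests of calibration (Talts et al., 2018; Cockayne et al., 2022), evidence that common methods are overconfident (Hermans et al., 2022), and training objectives designed to reduce this (Laplante et al., 2026). Bansal et al. (2026) bound posterior error in terms of the information carried by a summary, but their budget is not a number of simulations. We know of no earlier lower bound on the loss of a calibrated sampler with a given simulation budget.

The closest results come from distribution-free prediction. Gupta et al. (2020) show that calibration cannot be guaranteed for predictors that do not coarsen their input. Lee and Barber (2021) show that, when a covariate effectively takes $K$ values, a distribution-free confidence interval for the regression function has length at least of order $\min(1,K^{1/4}N^{-1/2})$. Lee et al. (2023) give related limits for testing calibration. Such bounds rest on perturbations of the model that cannot be detected. That is not enough here, because noisy ABC remains exactly calibrated under perturbations that it cannot detect.

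### 1.2 Samplers and their Errors

The parameter space $\Theta\subset\mathbb R^p$ is compact and convex. After translation and rescaling it contains the origin and has diameter at most 1, so it lies in a cube of side 1. The prior $\pi$ is known and has no atoms. Data take values in a standard Borel space. A *simulator* is a Markov kernel $P=(P_\theta)$ with densities with respect to a fixed $\sigma$-finite measure. Unless stated otherwise, expectations are over $\theta\sim\pi$, the observed data $y\sim P_\theta$, and all Monte Carlo randomness. We write $m$ for the marginal law of $y$, and $S=S(y)=E(\theta\mid y)$.

A *sampler with budget $N$* is any measurable randomised algorithm that is given $y$ and makes at most $N$ calls to the simulator. Each call submits a value $\theta'$, which may depend on everything seen so far, and receives a fresh draw from $P_{\theta'}$. The sampler returns a finite list $\vartheta_1,\dots,\vartheta_k\in\Theta$, which we put in uniformly random order. The length $k\ge0$ may be random.

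We say that the draws are *independent* if they are independent and identically distributed given some $\sigma$-field for which $y$ and $k$ are measurable. This covers rejection ABC, sampling from a fitted density, and multinomial resampling of weighted particles.

Accuracy is measured by the quadratic loss of the sample mean $\bar\vartheta$ in excess of that of the true posterior mean. This excess is
$$R(P)=E|\bar\vartheta-S(y)|^2 .$$
If $k=0$ we give $|\bar\vartheta-S|$ its largest possible value, 1.

A sample is calibrated if the true parameter cannot be told apart from one of the draws. We therefore define the *calibration error*
$$\operatorname{cal}(P)=d_{TV}\big\{\operatorname{law}(\theta,\vartheta_1,\vartheta_2,\dots,\vartheta_k),\ \operatorname{law}(\vartheta_1,\theta,\vartheta_2,\dots,\vartheta_k)\big\},$$
where $d_{TV}$ is the largest difference in the probability of an event, and no swap is made if $k=0$. This exchangeability is what simulation-based calibration checks rely on (Talts et al., 2018).

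If a method reports a distribution $Q$ and returns a fixed number of independent draws from it, then $\operatorname{cal}(P)\le2E\,d_{TV}\{\operatorname{law}(\theta\mid Q),Q\}$. Fearnhead and Prangle define calibration one event at a time, but their proof shows that noisy ABC has $\operatorname{law}(\theta\mid Q)=Q$.

> **Algorithm 1: Noisy ABC**
>
> **Input:** Data $y$, a summary $\tilde S$ with values in $\Theta$, a bandwidth $h>0$ and a budget $N$.
>
> **Initialise:** Set $Z=\tilde S(y)+hx$, with $x$ uniform on $[-\frac12,\frac12]^p$.
>
> **Iterate:** For $r=1,\dots,N$, draw $\theta_r\sim\pi$ and $y_r\sim P_{\theta_r}$. Accept $\theta_r$ if $\|\tilde S(y_r)-Z\|_\infty\le h/2$.
>
> **Output:** The accepted values.

The following is a non-asymptotic version of the calculation of Fearnhead and Prangle.

**Lemma 1.** *For every simulator, Algorithm 1 has independent draws, $\operatorname{cal}(P)=0$, and*
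$$R(P)\le E|\tilde S(y)-S(y)|^2+\frac{ph^2}{12}+\frac{2(1+1/h)^p}{N+1}.$$

**Proof:** See Appendix A.

With $\tilde S=S$ and $h=N^{-1/(p+2)}$, the loss is at most a constant multiple of $N^{-2/(p+2)}$.

### 1.3 Approach and Outline

We require calibration for every simulator, but measure accuracy at one simulator $P$, for which the sampler may have been designed. This separates the cost of calibration from the cost of learning the model.

A sampler with loss well below $h^2$ reveals which of about $K=h^{-p}$ small cubes contains $S(y)$. Suppose we shift the true posterior mean by an amount of order $\tau$, with a different sign in each cube. To remain calibrated the sampler has two options.

* It can *detect* the perturbation and report something coarser. This takes about $\sqrt K/\tau^2$ simulations.
* It can *reproduce* the perturbation without detecting it, as ABC does. Only about $N/K$ simulations carry information on the relevant cube, so this adds a variance of order $K/N$ to its estimate.

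We show that, up to constants, nothing improves on the better of these options. Section 2 states the resulting trade-off and gives the lower bound. Section 3 gives a sampler that attains it in the range where noisy ABC does not. Section 4 contains examples, and Section 5 discusses the scope of the results.

## 2 Limits on Calibration and Accuracy

### 2.1 The Optimal Trade-off

We need the posterior mean to vary in all $p$ directions over some set of data that every parameter value can produce.

**Condition A.** *There are $\kappa>0$ and a probability measure $\nu$ on the data space such that $P_\theta\ge\kappa\nu$ for all $\theta\in\Theta$, and $S(Y)$ is uniform on a cube $U\subset\mathbb R^p$ when $Y\sim\nu$.*

For Euclidean data it suffices that, near one point $y_0$, the likelihood is jointly continuous and positive for all $\theta$, and $S$ is continuously differentiable with a derivative of rank $p$. To see this, complete $S$ to a system of local coordinates, and let $\nu$ be uniform on a small cube in those coordinates.

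Let $R^*(N,\epsilon;P)$ be the infimum of $R(P)$ over samplers with budget $N$ and independent draws that satisfy $\operatorname{cal}(P')\le\epsilon$ for every simulator $P'$. Define
$$\rho(N,\epsilon)=\min\{N^{-2/(p+2)},\ (\epsilon^2N)^{-4/p}\},$$
where the second term is infinite if $\epsilon=0$.

**Theorem 1.** *Suppose that $P$ satisfies Condition A. There are constants $c,C,\epsilon_0>0$, depending on $\pi$ and $P$, such that for all $N\ge1$ and $0\le\epsilon\le\epsilon_0$,*
$$c\,\rho(N,\epsilon)\le R^*(N,\epsilon;P)\le C\,\rho(N,\epsilon).$$

**Proof:** The lower bound is Theorem 2(ii) below. The upper bounds are Lemma 1 with $\tilde S=S$, and Theorem 3 with $\tilde P=P$. $\square$

The two terms in $\rho$ are equal at
$$\epsilon_N=N^{-(p+4)/(4p+8)}.$$
Allowing a calibration error of up to $\epsilon_N$ therefore gains at most a constant factor over noisy ABC, whose calibration error is zero.

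### 2.2 A Lower Bound for All Samplers

The lower bound needs much less than Theorem 1 assumes. Define the *mean calibration error*
$$\operatorname{mcal}(P)=\sup\big|E\{F(k,\vartheta_2,\dots,\vartheta_k)\,e^T(\theta-\vartheta_1);\ k\ge1\}\big|,$$
with the supremum over unit vectors $e$ and measurable $F$ with $|F|\le1$. This asks only that, given the rest of the sample, a draw has about the same mean as the true parameter. The quantity inside the expectation is bounded by 1 and changes sign under the swap. Hence $\operatorname{mcal}(P)\le\operatorname{cal}(P)$.

From now on $e$ is the first coordinate vector. Put $\phi(\theta)=e^T(\theta-E\theta)$ and $v=E\phi(\theta)^2$. Then $|\phi|\le1$, and Condition A implies $v>0$. Let $\mathcal N$ be the family of simulators
$$P_\theta(dy)+\phi(\theta)\,w\{S(y)\}\,\nu(dy),\tag{1}$$
where $w$ is infinitely differentiable, is supported in $U$, and satisfies $\int w=0$ and $|w|\le\kappa$. Here and in the proofs, $S$ is the posterior mean under the unperturbed simulator $P$.

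**Theorem 2.** *Suppose that $P$ satisfies Condition A. There are constants $c,\epsilon_0>0$, depending on $\pi$ and $P$, with the following property. Let $N\ge1$ and $0\le\epsilon\le\epsilon_0$, and consider any sampler with budget $N$ such that $\operatorname{mcal}(P')\le\epsilon$ for all $P'\in\mathcal N$.*

*(i) Whatever the dependence between the draws, under $P$ we have*
$$R(P)+E\{1/(k+1)\}\ge c\,\rho(N,\epsilon).$$

*(ii) If also the draws are independent and $\operatorname{cal}(P)\le\epsilon$, then $R(P)\ge c\,\rho(N,\epsilon)$.*

The extra term in (i) has the order of the Monte Carlo variance of an independent sample.

We use the following members of $\mathcal N$. Let $U$ have side $a$. For an integer $M\ge1$, divide it into $K=M^p$ cubes $U_j=z_j+[0,h]^p$, where $h=a/M$. Fix an infinitely differentiable function $\psi$, with compact support in $(0,1)^p$, such that $|\psi|\le1$, $\int\psi=0$ and $b=\int\psi^2>0$. For $\sigma\in\{-1,1\}^K$ put
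$$\psi_j(s)=\psi\{(s-z_j)/h\},\qquad u_\sigma=\sum_j\sigma_j\psi_j .$$
For $0<\tau\le1/2$, let $P^\sigma$ be the simulator (1) with $w=\kappa\tau u_\sigma$.

**Lemma 2.** *Under Condition A there are constants $c_0\in(0,1/2)$ and $c_1>0$, depending only on $p,\kappa,a$ and $v$, for which the following holds. Suppose that a sampler with budget $N$ satisfies, under $P$,*
$$h\le c_0,\qquad Nh^{p+2}\le c_0,\qquad R(P)\le c_0h^2,\qquad \Pr(k<h^{-2})\le c_0.\tag{2}$$
*Then for every $0<\tau\le\min(1/2,K^{1/4}N^{-1/2})$ there is a $\sigma$ with $\operatorname{mcal}(P^\sigma)\ge c_1\tau$.*

**Proof:** See Appendices B and C.

**Proof of Theorem 2:** Write $\rho=\rho(N,\epsilon)\le1$. Choose $0<c_2\le\min(a,c_0)$ so that $(a/c_2)^{p/4}\ge2/c_1$. Let $M$ be the smallest integer with $h=a/M\le c_2\sqrt\rho$. Then $h\ge c_2\sqrt\rho/2$, so it is enough to prove lower bounds of order $h^2$.

The first two conditions in (2) hold, because $\rho\le N^{-2/(p+2)}$. Since $\rho\le(\epsilon^2N)^{-4/p}$, we also have
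$$K^{1/4}N^{-1/2}\ge(a/c_2)^{p/4}\epsilon\ge2\epsilon/c_1 .$$
Take $\epsilon_0\le c_1/4$. Then $\tau=2\epsilon/c_1$ is allowed in Lemma 2 when $\epsilon>0$, and for $\epsilon=0$ we take any allowed $\tau$. In both cases the conclusion of the lemma contradicts $\operatorname{mcal}(P^\sigma)\le\epsilon$. Therefore
$$R(P)>c_0h^2\quad\text{or}\quad\Pr(k<h^{-2})>c_0.\tag{3}$$
The second alternative gives $E\{1/(k+1)\}\ge c_0h^2/2$. This proves (i).

For (ii), let $B=\{1\le k<h^{-2}\}$. Given the $\sigma$-field that makes the draws independent, the mean of $|\bar\vartheta-S|^2$ is at least $1/k$ times that of $|\vartheta_1-S|^2$. So
$$E(|\vartheta_1-S|^2;B)\le R(P)/h^2 .$$
Let $V(y)=E(|\theta-S|^2\mid y)$. The output is independent of $\theta$ given $y$, and $\operatorname{cal}(P)\le\epsilon$. Hence
$$E(V;B)=E(|\theta|^2-|S|^2;B)\le\epsilon+E(|\vartheta_1|^2-|S|^2;B)\le\epsilon+2\sqrt{R(P)}/h .$$

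The posterior has no atoms, so $V>0$ almost surely. There is therefore a $\delta>0$, depending only on $c_0$ and the law of $V$, such that $E(V;B)\le\delta$ implies $\Pr(B)\le c_0/2$. Reduce $\epsilon_0$ to at most $\delta/2$, and suppose that $R(P)\le\min(\delta^2/16,c_0/2)\,h^2$. Then $\Pr(B)\le c_0/2$ and $\Pr(k=0)\le R(P)\le c_0/2$. This contradicts (3). $\square$

The simulators in this proof are mild perturbations of $P$. They are affine in $\theta$, and the derivatives of $w$ of order $\beta$ are $O(\tau h^{-\beta})$. When $0<\epsilon\le\epsilon_N$ we have $\tau=O(h^{1+p/4})$, so the derivatives of order up to $1+p/4$ are bounded uniformly in $N$. When $\epsilon=0$ we can take $\tau$ as small as we like. Thus a sampler with independent draws that is exactly calibrated for all $w$ in some $C^\beta$ ball around zero cannot beat the rate of noisy ABC, however large $\beta$ is and however small the ball.

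### 2.3 Comparison with Standard ABC

Rearranging Theorem 2(ii) shows what any improvement on noisy ABC must cost.

**Corollary 1.** *Under Condition A there are constants $c,c'>0$ such that any sampler with budget $N$, independent draws and $R(P)<cN^{-2/(p+2)}$ satisfies*
$$\sup_{P'}\operatorname{cal}(P')\ge c'\min\{1,\ N^{-1/2}R(P)^{-p/8}\}.$$

The trade-off thus has a jump. At the accuracy of noisy ABC the calibration error can be zero. Improving that accuracy by a large enough constant factor forces a calibration error of order at least $\epsilon_N$.

A sampler that achieves $N^{-4/(p+4)}$, the rate of standard ABC, has calibration error of order at least $N^{-2/(p+4)}$ for some simulator. This includes any implementation of the Rao–Blackwellised noisy ABC proposed by Fearnhead and Prangle that reaches this rate with independent draws.

## 3 Sampling from a Checked Surrogate

We now attain the second term in $\rho$. Suppose that we have a surrogate simulator $\tilde P$ for which posterior calculations are possible, with posterior mean $\tilde S$. Our approach is to:

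1. discretise $\tilde S(y)$ on a grid;
2. use simulations to check that the surrogate gives the right distribution for the grid cell, coarsening the grid each time the check fails; and
3. sample from the surrogate posterior given the observed cell.

### 3.1 Checking the Surrogate

We use a result of Acharya et al. (2015); see also Daskalakis et al. (2018). There are absolute constants $c_*,C_*>0$ with the following property. For any known distribution $\tilde q$ on $K$ points and any $\eta\in(0,1]$, there is a test using at most $C_*\sqrt K/\eta^2$ independent draws from an unknown $q$ that

* accepts with probability at least $2/3$ if $\chi^2(q\Vert\tilde q)\le c_*\eta^2$; and
* rejects with probability at least $2/3$ if $d_{TV}(q,\tilde q)\ge\eta$.

We call this a test at distance $\eta$. A majority vote over $O\{\log(1/\delta)\}$ repetitions reduces both error probabilities to $\delta$.

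The surrogate may be slightly wrong for most parameter values, or badly wrong for a few. We cover both cases by the multiscale scheme used for testing collections of distributions (Levi et al., 2013; Diakonikolas and Kane, 2016).

> **Algorithm 2: Checking a surrogate**
>
> **Input:** A surrogate $\tilde P$, a function $J$ of the data taking at most $K$ values, and $\eta\in(0,1]$.
>
> **Iterate:** For each integer $j\ge0$ with $2^j\eta\le1$:
> 1. Draw $3^j$ independent values $\theta'$ from $\pi$.
> 2. For each, simulate from $P_{\theta'}$ and test the law of $J$ against its law under $\tilde P_{\theta'}$. Use distance $2^j\eta$ and error probabilities $6^{-j}/16$.
>
> **Output:** Pass if every test accepts, and fail otherwise.

Let $d(\theta)$ be the total variation distance between the laws of $J$ under $P_\theta$ and $\tilde P_\theta$, and let $\bar d=\int d(\theta)\,\pi(d\theta)$.

**Lemma 3.** *Algorithm 2 makes at most $C\sqrt K/\eta^2$ calls, for an absolute constant $C$. Furthermore:*

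*(i) if $\sup_\theta\chi^2(P_\theta\Vert\tilde P_\theta)\le c_*\eta^2$, it passes with probability at least $7/8$;*

*(ii) for every simulator, $\bar d\,\Pr(\text{pass})\le5\eta/2$.*

**Proof:** Stage $j$ makes $O\{(j+1)(3/4)^j\sqrt K/\eta^2\}$ calls, and these bounds are summable.

For (i), passing to $J$ cannot increase the $\chi^2$ divergence. So the probability of any rejection is at most $\sum_j3^j6^{-j}/16=1/8$.

For (ii), let $a_j=\pi\{d(\theta)\ge2^j\eta\}$. The $3^j$ trials at stage $j$ are independent, and each rejects with probability at least $15a_j/16$. Hence
$$a_j\Pr(\text{pass})\le a_j\exp(-\tfrac{15}{16}3^ja_j)\le3^{-j}/2 .$$
Since $\bar d\le\eta+\sum_j2^j\eta\,a_j$, we obtain $\bar d\Pr(\text{pass})\le\eta+\frac\eta2\sum_j(2/3)^j=5\eta/2$. $\square$

### 3.2 The Sampler

Fix a unit cube containing $\Theta$, and partition it into $2^{lp}$ cubes of side $2^{-l}$. Let $J_l(y)$ be the one containing $\tilde S(y)$.

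> **Algorithm 3: Sampling from a checked surrogate**
>
> **Input:** Data $y$, a surrogate $\tilde P$, a tolerance $\epsilon\in(0,1]$ and an integer $n\ge0$.
>
> **Iterate:** For $i=0,\dots,n-1$, run Algorithm 2 on $J_{n-i}$ with $\eta_i=\epsilon/\{9(i+1)^2\}$. At the first pass, stop and set $l=n-i$. If there is no pass, set $l=0$.
>
> **Output:** $4^n$ independent draws from the surrogate posterior given $J_l(y)$. Use the prior if this cell has probability zero under the surrogate.

**Theorem 3.** *Let $N\ge2$ and $0<\epsilon\le1$. There is a choice of $n$, depending only on $N$, $\epsilon$ and $p$, such that for any surrogate Algorithm 3 has budget $N$, independent draws, and $\operatorname{cal}(P)\le\epsilon$ for every simulator $P$.*

*If also $\sup_\theta\chi^2(P_\theta\Vert\tilde P_\theta)\le\gamma^2$, where $\gamma\le c\,\epsilon/(\log N)^2$, then*
$$R(P)\le C(\epsilon^2N)^{-4/p}+\gamma^2 .$$
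*The constants $c,C>0$ depend only on $p$.*

**Proof:** By Lemma 3 the number of calls is at most a constant multiple of $\epsilon^{-2}\sum_i(i+1)^42^{(n-i)p/2}$. This is at most $C_p2^{np/2}/\epsilon^2$ for some $C_p\ge1$. Let $n$ be the largest positive integer for which this bound is at most $N$, and take $n=0$ if there is none. Then $4^{-n}\le C(\epsilon^2N)^{-4/p}$ and $n\le(2/p)\log_2N$.

The checks do not use $y$, so we may condition on $l$. If $(\theta,y)$ came from the surrogate, then $\theta$ and the draws would be exchangeable. Let $\bar d_l$ be the value of $\bar d$ for $J_l$. It equals the total variation distance between the true and surrogate laws of $(\theta,J_l(y))$, and $\bar d_0=0$. The calibration error given $l$ is therefore at most $2\bar d_l$. By Lemma 3(ii),
$$\operatorname{cal}(P)\le\sum_i2\bar d_{n-i}\Pr(l=n-i)\le5\sum_i\eta_i\le\epsilon .$$

Now assume the bound on $\gamma$. For small enough $c$, Lemma 3(i) applies to every check. Hence $\Pr(l\le n-i)\le8^{-i}$, and $E\,4^{-l}\le2\cdot4^{-n}$.

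The surrogate posterior mean given $J_l(y)$ is an average of values of $\tilde S$ in that cube. It is therefore within $\sqrt p\,2^{-l}$ of $\tilde S(y)$. Adding the Monte Carlo variance gives
$$R(P)\le2E|\tilde S-S|^2+2p\,E\,4^{-l}+4^{-n}.$$
Finally, $|\tilde S(y)-S(y)|$ is at most the total variation distance between the two posteriors. By Pinsker's inequality and the chain rule for Kullback–Leibler divergence,
$$2E|\tilde S-S|^2\le\int\mathrm{KL}(P_\theta\Vert\tilde P_\theta)\,\pi(d\theta)\le\gamma^2.\tag{4}$$
This proves the bound on $R(P)$. $\square$

The calibration guarantees of Algorithms 1 and 3 hold for any summary and any surrogate. They therefore still hold if these are first fitted to separate simulations that do not depend on $y$.

## 4 Examples

### 4.1 Dependence on Dimension

Table 1 gives the orders implied by Theorem 1.

| $p$ | Loss of noisy ABC | Threshold $\epsilon_N$ | Best loss for fixed small $\epsilon>0$ |
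|---|---|---|---|
| 1 | $N^{-2/3}$ | $N^{-5/12}$ | $N^{-4}$ |
| 2 | $N^{-1/2}$ | $N^{-3/8}$ | $N^{-2}$ |
| 4 | $N^{-1/3}$ | $N^{-1/3}$ | $N^{-1}$ |
| 8 | $N^{-1/5}$ | $N^{-3/10}$ | $N^{-1/2}$ |

*Table 1: Orders of magnitude under Condition A. The last column excludes any cost of learning the surrogate.*

For $p\ge5$, even a fixed small calibration error rules out the parametric rate $1/N$. This remains true for a sampler that is handed the exact posterior.

### 4.2 Inference for a Normal Model with Unknown Offset

Let $\pi$ be uniform on a ball of diameter 1, and let $P_\theta=N_p(\theta+\mu,I)$. The derivative of $S$ is $\operatorname{Var}(\theta\mid y)$, which is invertible, so Condition A holds. Suppose that the sampler is given this form as a working model, but is not given $\mu$.

Use half of the simulations to estimate $\mu$ by the average $\tilde\mu$ of the residuals $y_r-\theta_r$. Take $\tilde P_\theta=N_p(\theta+\tilde\mu,I)$. Then $E|\tilde\mu-\mu|^2=O(1/N)$, and
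$$\mathrm{KL}(P_\theta\Vert\tilde P_\theta)=\tfrac12|\tilde\mu-\mu|^2,\qquad\chi^2(P_\theta\Vert\tilde P_\theta)=\exp(|\tilde\mu-\mu|^2)-1 .$$

With the remaining simulations, run Algorithm 1 if $\epsilon\le\epsilon_N$ and Algorithm 3 otherwise. In the second case $\epsilon^2N\ge N^{p/(2p+4)}$, so by the Normal tail bound the condition on $\gamma$ fails with probability $O(1/N)$. Lemma 1, Theorem 3 and the first inequality in (4) then give
$$R(P)=O\{\rho(N,\epsilon)+1/N\}$$
for every $\mu$. The calibration error is at most $\epsilon$ for every simulator, Normal or not.

For $p\ge4$ we have $\rho\ge1/N$, so this one sampler attains the optimal order for all $\mu$. Sampling directly from the fitted posterior would have loss $O(1/N)$. For $p\ge5$, the slower rate is thus entirely the price of remaining calibrated when the working model is wrong.

## 5 Discussion

The trade-off between calibration and accuracy is a property of simulation-based inference, and not only of ABC. Within the setting of Theorem 1, adaptive choice of simulations, regression adjustment and flexible density estimation cannot improve on the rate of noisy ABC while keeping the calibration error below $\epsilon_N$. Above that threshold they can help, by supplying a surrogate that is then checked.

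The results have several limits. They determine orders but not constants, and $N$ is a limit on the number of simulations, not on its expectation. The upper bounds need a sufficiently accurate summary or surrogate, and for a general model the cost of learning one may be the larger term. For $\epsilon$ well above $\epsilon_N$, the perturbations in the lower bound need not be uniformly smooth in the data, so a known smoothness bound might change that part of the trade-off.

Finally, our definitions of calibration condition on the rest of the reported sample. Weaker requirements, such as correct average coverage for one chosen statistic, or approximate calibration of one event at a time, are not covered by the lower bound.

## Appendix

### Appendix A: Proof of Lemma 1

Let $\alpha(z)$ be the acceptance probability when $Z=z$. Then $Z$ has density $\alpha(z)/h^p$, supported in a cube of side $1+h$. Given $Z=z$, both the true parameter and an accepted value have law proportional to
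$$\pi(d\theta)\,P_\theta\{\|\tilde S-z\|_\infty\le h/2\}.$$
So $\theta$ and the draws are independent and identically distributed given $(Z,k)$, and $\operatorname{cal}(P)=0$. The draws are also independent given $(y,Z,k)$.

Given $Z$, the count $k$ is binomial, so $E\{1/(k+1)\mid Z\}\le1/\{(N+1)\alpha(Z)\}$. Integrating gives
$$E\{1/(k+1)\}\le(1+1/h)^p/(N+1).$$
The mean of each draw is $E(\theta\mid Z)=E(S\mid Z)$. The Monte Carlo variance is at most $1/k\le2/(k+1)$ when $k\ge1$, and the loss is 1 when $k=0$. Hence
$$R(P)\le E|E(S\mid Z)-S|^2+2E\{1/(k+1)\}.$$
The first term is at most $E|Z-S|^2=E|\tilde S-S|^2+ph^2/12$. $\square$

### Appendix B: Likelihood Ratios for the Perturbed Simulators

We first remove the adaptive choice of simulations. Write $u_\sigma(S)$ for the function $y\mapsto u_\sigma\{S(y)\}$. Then
$$P^\sigma_\theta=(P_\theta-\kappa\nu)+\kappa\frac{1+\phi(\theta)}2\{1+\tau u_\sigma(S)\}\nu+\kappa\frac{1-\phi(\theta)}2\{1-\tau u_\sigma(S)\}\nu .$$
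Let $X=(Y_r^+,Y_r^-)_{r\le N}$ have independent components, with $Y_r^\pm\sim\{1\pm\tau u_\sigma(S)\}\nu$. If the $r$th call is made at $\theta'$, answer it with $Y_r^\pm$ with probability $\kappa\{1\pm\phi(\theta')\}/2$. Otherwise answer it with a draw from the normalised measure $P_{\theta'}-\kappa\nu$.

This reproduces $P^\sigma$. The output of the sampler is now a function of $y$, $X$ and independent random numbers, and this function does not involve $\sigma$ or $\tau$. Setting $\tau=0$ reproduces $P$.

Let $E_0$ denote expectation when $y\sim m$ and, independently, all components of $X$ have law $\nu$. Let $\|\cdot\|_q$ be the corresponding $L^q$ norm. Write $\operatorname{av}$ for the average over uniformly distributed signs, and define
$$L_\sigma=\prod_{r=1}^N\big[1+\tau u_\sigma\{S(Y_r^+)\}\big]\big[1-\tau u_\sigma\{S(Y_r^-)\}\big],$$
$$L=\operatorname{av}L_\sigma,\qquad H_j=\operatorname{av}(\sigma_jL_\sigma).$$

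**Lemma 4.** *Suppose that $\tau\le1/2$ and $N^2\tau^4\le K$. For every integer $q\ge2$ there is a constant $C_q$ such that*
$$\|L\|_q\le C_q,\qquad\|H_j\|_q\le C_q\,\tau\big(1+\sqrt{N/K}\big).$$

**Proof:** The first bound is a higher-moment form of the usual calculation for random signs (Paninski, 2008). Take $q$ independent sign vectors $\sigma^1,\dots,\sigma^q$. Using $1+x\le\exp(x)$,
$$E_0L^q=\operatorname{av}\prod_\pm\Big[\int\prod_{i=1}^q\{1\pm\tau u_{\sigma^i}(S)\}\,d\nu\Big]^N\le\operatorname{av}\exp\Big(\sum_jW_j\Big),$$
where
$$W_j=2N\sum_{I}\tau^{|I|}\Big(\prod_{i\in I}\sigma^i_j\Big)\int\psi_j(S)^{|I|}\,d\nu .$$
The sum is over non-empty subsets $I\subset\{1,\dots,q\}$ of even size, since the odd terms cancel between the two signs. The $W_j$ are independent, have mean zero, and satisfy $|W_j|\le2^qN\tau^2/K$. Hoeffding's lemma gives
$$E_0L^q\le\exp(2^{2q-1}N^2\tau^4/K)\le\exp(2^{2q-1}).$$

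Each factor of $L_\sigma$ involves at most one of the signs. Hence $H_j=L\tanh\Lambda_j$, where
$$\Lambda_j=\sum_{r=1}^N\Big(\operatorname{artanh}\big[\tau\psi_j\{S(Y_r^+)\}\big]-\operatorname{artanh}\big[\tau\psi_j\{S(Y_r^-)\}\big]\Big).$$
Under $E_0$ the summands are independent, have mean zero, are bounded by $4\tau$, and are non-zero with probability at most $2/K$. The inequality of Rosenthal (1970) gives
$$\|\Lambda_j\|_{2q}\le C_q\,\tau\big\{(N/K)^{1/2}+(N/K)^{1/(2q)}\big\}.$$
The second bound now follows from $\|H_j\|_q\le\|L\|_{2q}\|\Lambda_j\|_{2q}$. $\square$

### Appendix C: Proof of Lemma 2

In this appendix $C$ denotes constants that depend only on $p,\kappa,a,v$ and the fixed function $\psi$. They do not depend on $c_0$. The range of $\tau$ in Lemma 2 is that required by Lemma 4.

Put $A=\{k\ge h^{-2}\}$ and $D=|\bar\vartheta-S|/h$. By (2), $E_0D^2\le c_0$ and $E_01_{A^c}\le c_0$. Let $\bar\vartheta_{-i}$ be the mean of all the draws except the $i$th. On $A$,
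$$|\bar\vartheta_{-i}-\bar\vartheta|\le\frac1{k-1}\le2h^2\le h.\tag{5}$$

Let $T_\sigma$ be the expectation, under the simulator $P^\sigma$, of
$$1_A\,u_\sigma(\bar\vartheta_{-1})\,e^T(\theta-\vartheta_1).$$
By definition $T_\sigma\le\operatorname{mcal}(P^\sigma)$. It is therefore enough to show that $\operatorname{av}T_\sigma\ge c_1\tau$.

Since $E\phi(\theta)=0$, the marginal law of $y$ under $P^\sigma$ is still $m$. Also
$$\int e^T\theta\,P^\sigma_\theta(dy)\,\pi(d\theta)=e^TS(y)\,m(dy)+\kappa\tau v\,u_\sigma\{S(y)\}\,\nu(dy).$$
Define $E_\nu$ in the same way as $E_0$, but with $y\sim\nu$. As $m\ge\kappa\nu$, we have $E_\nu G\le E_0G/\kappa$ for $G\ge0$. The output is independent of $\theta$ given $y$, so
$$T_\sigma=\kappa\tau v\,I_\sigma-I'_\sigma,$$
where
$$I_\sigma=E_\nu\{L_\sigma1_A\,u_\sigma(S)\,u_\sigma(\bar\vartheta_{-1})\},\qquad I'_\sigma=E_0\{L_\sigma1_A\,u_\sigma(\bar\vartheta_{-1})\,e^T(\vartheta_1-S)\}.$$
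The first term measures how far the perturbation moves the true parameter. The second measures how far the draws follow it.

**The true parameter.** We have $|u_\sigma|\le1$, and $u_\sigma$ has Lipschitz constant at most $C/h$. With (5) this gives
$$1_A\,u_\sigma(S)\,u_\sigma(\bar\vartheta_{-1})\ge u_\sigma(S)^2-1_{A^c}-C(D+h).$$
Since $X$ and $y$ are independent, $E_\nu\{L_\sigma u_\sigma(S)^2\}=b$. The other terms do not involve $\sigma$, so averaging replaces $L_\sigma$ by $L$. The Cauchy–Schwarz inequality and Lemma 4 give
$$\operatorname{av}I_\sigma\ge b-C\|L\|_2\big(\|1_{A^c}\|_2+\|D\|_2+h\big)\ge b-C\sqrt{c_0}.\tag{6}$$

**The draws.** Let $g=\operatorname{av}(L_\sigma u_\sigma)=\sum_jH_j\psi_j$, a smooth function determined by $X$. The draws are in uniformly random order, so
$$\operatorname{av}I'_\sigma=E_0\Big\{1_A\,\frac1k\sum_{i=1}^kg(\bar\vartheta_{-i})\,e^T(\vartheta_i-S)\Big\}.$$
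The average inside the expectation equals
$$g(\bar\vartheta)\,e^T(\bar\vartheta-S)+\frac1k\sum_{i=1}^k\{g(\bar\vartheta_{-i})-g(\bar\vartheta)\}\,e^T(\vartheta_i-S).$$
Let $H_*$ be the largest $|H_j|$ among cubes $U_j$ within distance $h$ of $\bar\vartheta$, or zero if there are none. The first term is at most $H_*hD$ in absolute value. On the ball of radius $h$ about $\bar\vartheta$ we have $|\nabla g|\le CH_*/h$. By (5), the second term is therefore at most $CH_*h$ in absolute value. Thus
$$|\operatorname{av}I'_\sigma|\le Ch\,E_0\{1_AH_*(1+D)\}.\tag{7}$$

The sampler can move $\bar\vartheta$ towards a cube where $|H_j|$ happens to be large, but it pays for this through $D$. To make this precise, put
$$\lambda=\tau\big(1+\sqrt{N/K}\big),\qquad Z_j=|H_j|/\lambda,\qquad d_j=1+\operatorname{dist}(S,U_j)/h .$$
If cube $j$ attains $H_*$, then $d_j\le2(1+D)$. Considering separately the cases $Z_j\le1+D$ and $Z_j>1+D$ gives
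$$Z_j(1+D)\le(1+D)^2+\frac{Z_j^{p+3}}{(1+D)^{p+1}}\le(1+D)^2+2^{p+1}\sum_{i=1}^K\frac{Z_i^{p+3}}{d_i^{\,p+1}}.$$
Under $E_0$, the $Z_i$ depend only on $X$ and the $d_i$ only on $y$, so the two families are independent. Lemma 4 gives $E_0Z_i^{p+3}\le C$. For each integer $t\ge1$ at most $Ct^{p-1}$ cubes have $t\le d_i<t+1$, so $\sum_id_i^{-(p+1)}\le C$. Also $E_0(1+D)^2\le4$. It follows that $E_0\{1_AH_*(1+D)\}\le C\lambda$.

Since $K=(a/h)^p$, inequalities (7) and (2) now give
$$|\operatorname{av}I'_\sigma|\le C\tau\big(h+\sqrt{Nh^{p+2}}\big)\le C\tau\sqrt{c_0}.\tag{8}$$

Combining (6) and (8), we have $\operatorname{av}T_\sigma\ge\tau(\kappa vb-C\sqrt{c_0})$. Choosing $c_0$ small enough proves the lemma with $c_1=\kappa vb/2$. $\square$
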